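# Small symresack systems for arbitrary symmetry groups

Claude

*Autonomous unpublished manuscript*

**Abstract** The symresacks of all permutations in a group $\Gamma\le\mathcal S_n$ leave exactly one binary vector per orbit, but there may be exponentially many of them. This paper studies how much of their effect a small subset can achieve, measured by the factor by which it reduces the number of binary vectors. We prove that for every permutation group and every $\varepsilon\in(0,1]$, there is a variable order for which $\mathcal O(n^{1+\varepsilon})$ symresacks achieve the best possible factor raised to the power $c\varepsilon$, where $c>0$ is an absolute constant. The same holds for $\mathcal O(n^{1+\varepsilon})$ ternary inequalities of logarithmic support, which can be found in randomized polynomial time. The proof uses the classification of finite simple groups. No general guarantee for subexponentially many symresacks can have an exponent above $\log_2(4/3)$, and this value is attained for abelian groups. If the variable order is prescribed, the best exponent for polynomially many symresacks drops to $\Theta(1/\log n)$.

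**Mathematics Subject Classification** 90C09 · 90C57 · 20B05

## 1 Introduction

Suppose that a binary program in $n$ variables is invariant under a group $\Gamma\le\mathcal S_n$, which acts by $\gamma(x):=(x_{\gamma^{-1}(1)},\dots,x_{\gamma^{-1}(n)})^\top$. Then one may discard every solution that is not lexicographically maximal in its orbit. Hojny and Pfetsch [11] developed a polyhedral theory of this reduction. Their *symretope* $\mathrm S(\Gamma)$ is the convex hull of the lexicographically maximal binary vectors, and the *symresack* of a single permutation is
$$\mathrm P_\gamma:=\operatorname{conv}\{x\in\{0,1\}^n : x\succeq\gamma(x)\}.$$
They showed that the minimal cover inequalities of a symresack can be separated in almost linear time. This gives a tractable IP-formulation of $\mathrm S(\Gamma)$ with coefficients in $\{0,\pm1\}$, provided that $|\Gamma|$ is polynomial in $n$.

For larger groups, one usually selects a small set $\Pi\subseteq\Gamma$, for instance a set of generators as in the experiments of [11]. The question is how much is lost by doing so. Let $r(\Pi)$ be the factor by which the symresacks of $\Pi$ reduce the number of binary vectors. No symmetry handling method that keeps a point of every orbit achieves more than $r(\Gamma)$, the average size of an orbit. Our main result is that, for every group and a suitable order of the variables, some $\Pi\subseteq\Gamma$ satisfies
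$$|\Pi|=\mathcal O(n^{1+\varepsilon})\qquad\text{and}\qquad r(\Pi)\ge r(\Gamma)^{c\varepsilon}.$$
Thus, on a logarithmic scale, an almost linear number of symresacks always handles a constant fraction of the symmetry. This statement counts points of the whole cube. It makes no claim about the feasible region of an individual program.

The paper is organized as follows. In Sect. 2.1, we show that a submodular minimization problem determines $\log r(\Gamma)$ up to a factor of 5. In Sect. 2.2, we analyze random symresacks drawn from a chain of stabilizers. This reduces the main result to the existence of a structure that we call a ladder. Section 3 constructs ladders for all permutation groups; the main difficulty comes from alternating composition factors. In Sect. 4.1, we show that the exponent cannot exceed $\log_2(4/3)\approx0.415$ in general, even with $2^{o(n)}$ symresacks and the best variable order, and that this is the exact value for abelian groups. Section 4.2 shows that the freedom to choose the order is necessary.

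*Literature overview.* Lexicographic constraints for general groups go back to Crawford et al. [7]. Babai and Luks [4] proved that finding lexicographic maxima is $\mathcal{NP}$-hard, and that orders adapted to the group help for restricted classes of groups. Luks and Roy [17] used groups with orbits of size two to show that complete systems may need exponentially many lexicographic constraints. They also gave complete formulas of polynomial size for abelian groups, using reordering and auxiliary variables. Anders et al. [1] showed that efficiently computable complete constraints for graphs or for row-column symmetries would place graph isomorphism in $\text{co}\mathcal{NP}$.

Partial systems are commonly evaluated by counting the surviving vectors, see Shlyakhter [24] and Heule [10]. Heule's redundancy ratio is $r(\Gamma)/r(\Pi)$. Codish et al. [6] recently obtained small ratios computationally for graphs on up to 25 vertices. For arbitrary groups, stabilizer chains were used by Jefferson and Petrie [12] to select lexicographic constraints. Liberti and Ostrowski [16] and Salvagnin [22] used them to derive Schreier–Sims cuts $x_i\ge x_j$, whose geometry was studied by Verschae et al. [25]. Our construction also uses stabilizer chains. Schreier–Sims cuts, however, guarantee only the exponent $\Theta(1/\log n)$, even for the best order, see Sect. 4.2. To our knowledge, no constant exponent was known for arbitrary groups. Estimates for the number of orbits in terms of alternating composition factors are due to Babai and Pyber [5].

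## 2 Symresack systems

In this section, we state the main result and prove its probabilistic part. Throughout, $n\ge2$, logarithms have base 2, and $\ell:=\log n$. Constants in asymptotic notation are absolute. A *variable order* is a total order on $[n]$. It determines the lexicographic order $\succeq$, and hence the symresacks and the symretope.

**Definition 1** For a variable order and $\Pi\subseteq\mathcal S_n$, let $X(\Pi)$ be the set of binary vectors contained in $\mathrm P_\gamma$ for all $\gamma\in\Pi$. The *reduction factor* of $\Pi$ is $r(\Pi):=2^n/|X(\Pi)|$.

For a group $\Gamma$, the set $X(\Gamma)$ contains one point per orbit, so $r(\Gamma)$ does not depend on the order.

**Theorem 2** *There is a constant $c>0$ with the following property. For every $\Gamma\le\mathcal S_n$ and $\varepsilon\in(0,1]$, there are a variable order, a set $\Pi\subseteq\Gamma$ of size $\mathcal O(n^{1+\varepsilon})$, and a system of $\mathcal O(n^{1+\varepsilon})$ linear inequalities such that*

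- *each inequality is valid for some $\mathrm P_\gamma$, $\gamma\in\Pi$, and its left-hand side has $\mathcal O(\log n)$ non-zero coefficients, all equal to $\pm1$, and*
- *at most $2^n/r(\Gamma)^{c\varepsilon}$ binary vectors satisfy the system.*

*In particular, $r(\Pi)\ge r(\Gamma)^{c\varepsilon}$. Given generators of $\Gamma$, a randomized polynomial time algorithm finds these objects with probability at least $\frac12$.*

The proof is completed in Sect. 3.4.

### 2.1 A submodular estimate of the reduction factor

Let $H\le\mathcal S_n$. We write $\operatorname{supp}(H)$ for the set of points moved by $H$, and $H_{(F)}$ for the pointwise stabilizer of $F\subseteq[n]$. Put
$$h_H(F):=\log\,[H:H_{(F)}].$$
This is the logarithm of the number of images of $F$, regarded as a tuple, so it is non-decreasing in $F$ and in $H$. It is submodular in $F$, because $H_{(F)}H_{(F')}\subseteq H_{(F\cap F')}$ and $H_{(F)}\cap H_{(F')}=H_{(F\cup F')}$.

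**Definition 3** For $W\subseteq[n]$, let
$$\beta_H(W):=\min_{F\subseteq W}\big(h_H(F)+|W\setminus F|\big),\qquad \beta(H):=\beta_H([n]).$$

By Edmonds' rank formula for polymatroids, see [23, Chap. 44],
$$\beta_H(W)=\max\{y(W): y\in[0,1]^W,\ y(F)\le h_H(F)\ \ \forall F\subseteq W\},\tag{1}$$
where $y(F):=\sum_{i\in F}y_i$. Hence $\beta_H(W)$ is non-decreasing in $W$ and in $H$. Adding a point to $W$ increases it by at most 1, and adding a fixed point of $H$ does not change it. If $H$ moves a point of $W$, then $\beta_H(W)\ge1$.

The parameter $\beta_H(W)$ controls the probability of a tie on the subvector $x_W$.

**Lemma 4** *Choose $\gamma\in H$ and $x_W\in\{0,1\}^W$ independently and uniformly, and fix the other entries of $x$ arbitrarily. Then $\Pr[\gamma(x)_W=x_W]\le2^{-\beta_H(W)/5}$.*

*Proof* Fix $\gamma$, and suppose that it moves $s$ points of $W$. On these points, the equations $x_i=x_{\gamma^{-1}(i)}$, $i\in W$, leave one free bit for each non-trivial cycle contained in $W$. All other values are determined by entries outside $W$. So the equations hold with probability at most $\sigma^s$, where $\sigma:=2^{-1/2}$.

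Let $y$ be optimal in (1). A random $\gamma$ fixes $F\subseteq W$ pointwise with probability $2^{-h_H(F)}\le\prod_{i\in F}2^{-y_i}$. Expanding the product, as in generalized Chernoff bounds [19], gives
$$\mathbb E\,\sigma^s=\mathbb E\prod_{i\in W}\big(\sigma+(1-\sigma)\mathbf 1_{\gamma(i)=i}\big)\le\prod_{i\in W}\big(1-(1-\sigma)(1-2^{-y_i})\big).$$
Since $1-2^{-t}\ge t/2$ on $[0,1]$, this is at most $e^{-(1-\sigma)y(W)/2}\le2^{-y(W)/5}$. □

**Proposition 5** *Every $\Gamma\le\mathcal S_n$ satisfies $\frac15\beta(\Gamma)\le\log r(\Gamma)\le\beta(\Gamma)$.*

*Proof* By Burnside's lemma, $1/r(\Gamma)=\Pr[\gamma(x)=x]$, so the first inequality is Lemma 4 for $W=[n]$. For the second, let $F\subseteq[n]$. The group $\Gamma_{(F)}$ has at least $2^{|F|}$ orbits on $\{0,1\}^n$, and each orbit of $\Gamma$ contains at most $2^{h_\Gamma(F)}$ of them. □

To obtain sparse inequalities, we need small sets $W$.

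**Lemma 6** *Let $b\ge1$, and let $W$ be inclusionwise minimal with $\beta_H(W)\ge b$. Then $|W|\le2b+2$.*

*Proof* Let $y$ be an optimal vertex in (1). By minimality, $y(W)<b+1$ and all entries of $y$ are positive. The sets $F$ with $y(F)=h_H(F)$ are closed under union and intersection. Therefore their characteristic vectors are spanned by those of a chain $\varnothing=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_s$ of such sets.

Along this chain, $h_H$ increases strictly. Each increase is at least 1, since a proper subgroup has index at least 2. Thus $s\le y(W)$. Moreover, at most $y(W)$ entries of $y$ equal 1. A vertex satisfies $|W|$ linearly independent constraints with equality, so $|W|\le2y(W)$. □

### 2.2 Ladders

If a permutation fixes the first variables, its lexicographic comparison starts after them. We use this to obtain a separate reduction from each of many groups of variables.

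**Definition 7** A *ladder* of $H\le\mathcal S_n$ is a sequence $(H_1,W_1),\dots,(H_s,W_s)$ such that $H_j\le H$, $\varnothing\ne W_j\subseteq\operatorname{supp}(H_j)$, and $H_j$ fixes $W_1\cup\dots\cup W_{j-1}$ pointwise. Its *value* is
$$\sum_{j=1}^s\min\{\ell,\beta_{H_j}(W_j)\}.$$
The maximum value of a ladder of $H$ is denoted by $\lambda(H)$.

The sets of a ladder are pairwise disjoint. The contribution of a step is capped at $\ell$ because we will spend only polynomially many permutations on it.

Given a ladder of $\Gamma$ and $b\ge1$, consider the following construction.

1. Put $b_j:=\min\{b,\beta_{H_j}(W_j)\}\ge1$. Using Lemma 6, shrink each $W_j$ to at most $2b+2$ points while keeping $\beta_{H_j}(W_j)\ge b_j$.
2. Order the variables such that $W_1$ comes first, then $W_2$, and so on.
3. Let $G_j:=\Gamma_{(W_1\cup\dots\cup W_{j-1})}\ge H_j$. For each $j$, draw $N:=\lceil2^{b+4}\rceil$ independent uniform elements $\gamma\in G_j$, and impose for each of them the condition
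$$x_{W_j}\succeq\gamma(x)_{W_j}.\tag{2}$$

Since $\gamma$ fixes all variables before $W_j$, Condition (2) holds for every binary point of $\mathrm P_\gamma$. The conditions of different steps share variables and can be strongly dependent. Nevertheless, their effects multiply up to a constant loss in the exponent.

**Proposition 8** *The expected fraction of binary vectors that satisfy all conditions (2) is at most $2^{-(b_1+\dots+b_s)/20}$.*

*Proof* For $x\in\{0,1\}^n$ and uniform $\gamma\in G_j$, define
$$p_j(x):=\Pr[\gamma(x)_{W_j}\preceq x_{W_j}],\qquad \tau_j(x):=\Pr[\gamma(x)_{W_j}=x_{W_j}]>0,$$
$$D_j:=\frac{p_j^N-(p_j-\tau_j)^N}{\tau_j}.$$
The expected fraction is $\mathbb E_x\prod_jp_j(x)^N$ for uniform $x$.

*Claim* $\mathbb E_x\prod_{j=1}^sD_j(x)=1$.

*Proof (of claim)* Fix $x$. List the possible values of $g(x)_{W_j}$, $g\in G_j$, in increasing order, and let $0=u_0<u_1<\dots<u_t=1$ be their cumulative probabilities. With probability $u_i-u_{i-1}$ the $i$th value occurs, and then $D_j(g(x))=(u_i^N-u_{i-1}^N)/(u_i-u_{i-1})$. Hence $D_j$ has average 1 on every $G_j$-orbit.

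Furthermore, $D_j$ is invariant under $G_{j+1}$, since this subgroup of $G_j$ fixes $W_j$ pointwise. Averaging over $G_s$ therefore removes the factor $D_s$ and leaves the other factors unchanged. Repeating this with $G_{s-1},\dots,G_1$ proves the claim. □

By the mean value theorem, $D_j/N\ge(p_j-\tau_j)^{N-1}\ge(p_j-\tau_j)^N$. Thus $p_j^N\le D_j(\tau_j+1/N)$. Using $p_j^N\le p_j^{N/2}$, the Cauchy–Schwarz inequality, and the claim, we get
$$\mathbb E_x\prod_jp_j^N\le\Big(\mathbb E_x\prod_j\big(\tau_j+\tfrac1N\big)\Big)^{1/2}.$$
The function $\tau_j$ does not depend on the variables in $W_1\cup\dots\cup W_{j-1}$. We may therefore average first over $x_{W_1}$, then over $x_{W_2}$, and so on, applying Lemma 4 each time. This yields
$$\mathbb E_x\prod_j\big(\tau_j+\tfrac1N\big)\le\prod_j\big(2^{-b_j/5}+2^{-b_j-4}\big)\le\prod_j2^{-b_j/10},$$
where the last step uses $b_j\ge1$. □

## 3 Ladders of large value

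By Propositions 5 and 8, it remains to prove the following group theoretic statement.

**Theorem 9** *There is a constant $c_0>0$ such that $\lambda(G)\ge c_0\,\beta(G)$ for every $G\le\mathcal S_n$.*

In this section, we first use solvable subgroups to account for all composition factors except the large alternating ones. We then treat the alternating factors. Finally, we deal with groups whose order is too large to be reflected in $\beta$.

For an $H$-invariant set $U$, let $H^U$ be the group induced on $U$. We regard it as a subgroup of $\mathcal S_n$, so $\ell$ never changes. Clearly, $\lambda$ is monotone with respect to subgroups. Concatenating ladders gives
$$\lambda(H)\ge\min\{\ell,\beta_H(W)\}+\lambda(H_{(W)})\quad\text{for all }W\subseteq[n],\tag{3}$$
$$\lambda(H)\ge\lambda(H^U)+\lambda(H_{(U)})\quad\text{for all invariant }U,\tag{4}$$
$$\lambda(H)\ge\textstyle\sum_i\lambda(H_i)\quad\text{for subgroups }H_i\text{ with disjoint supports}.\tag{5}$$

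### 3.1 Solvable subgroups

A solvable permutation group of degree $k$ has order at most $4^k$, see [8, Thm. 5.8B]. If it is primitive, its order is at most $k^{13/4}$ by the theorem of Pálfy [18] and Wolf [27].

**Lemma 10** *If $S\le\mathcal S_n$ is solvable, then $\lambda(S)\ge\frac1{10}\log|S|$.*

*Proof* We use induction on $|S|$. Take an orbit of size $d\ge2$ and a maximal chain of blocks in it. Let $B$ be the smallest block of the chain with $|B|>\log d$, and let $B'$ be its predecessor. The setwise stabilizer of $B$ permutes the translates of $B'$ in $B$ primitively. Let $W$ be a union of such translates with $\log d\le|W|\le2\log d$. By stabilizing first $B$, then all these translates, and then the points of $W$, we obtain
$$h_S(W)\le\log d+\tfrac{13}4\log d+2|W|\le9\log d.$$

Let $F\subseteq W$ minimize $h_S(F)-10|F|$. The minimum is negative, so $F\ne\varnothing$. For $F'\subseteq F$, we have $h_S(F)-h_S(F')\le10|F\setminus F'|$, which implies $\beta_S(F)\ge h_S(F)/10$. Since also $h_S(F)/10\le\ell$, the assertion follows from (3) and induction applied to $S_{(F)}$. □

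For a simple group $T$, let $s(T)$ be the largest order of a Sylow subgroup. Define $a(G):=\sum_T\log s(T)$, where $T$ runs through the composition factors of $G$ with multiplicity. The next proof is a standard Frattini argument, cf. Pyber [21].

**Lemma 11** *Every $G\le\mathcal S_n$ satisfies $a(G)\le10\,\lambda(G)$.*

*Proof* By Lemma 10, it suffices to show that every finite group $G$ has a solvable subgroup of order at least $2^{a(G)}$. Let $M$ be a minimal normal subgroup. As a power of a simple group, it has a Sylow subgroup $P$ of order $2^{a(M)}$. By induction, $G/M$ has a solvable subgroup $H/M$ of order at least $2^{a(G/M)}$.

The Frattini argument gives $N_H(P)M=H$. Choose $S$ minimal with $P\le S\le N_H(P)$ and $SM=H$. For each Sylow subgroup $Q$ of $S\cap M$, the Frattini argument and minimality give $N_S(Q)P=S$, so $QP$ is normal in $S$. Hence $(S\cap M)/P$ is nilpotent. Thus $S$ is solvable, and $|S|\ge|P|\,|H/M|$. □

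### 3.2 Alternating composition factors

For $\mathcal A_m$, solvable subgroups account for only $\mathcal O(m)$ of the $\Theta(m\log m)$ bits of the group order. To recover the rest, we represent composition factors by subgroups, following Wielandt [26].

**Definition 12** An *atom* of a finite group $G$ is a subnormal subgroup $K$ that has a unique maximal normal subgroup $M(K)$, with $K/M(K)\cong\mathcal A_m$ for some $m\ge10$. Its *degree* is $m(K):=m$, and its *weight* is $w(K):=\log(m!/2)$. The set of atoms of $G$ is $\mathcal K(G)$. The weight of a set of atoms is the sum of their weights.

An atom $K$ is perfect, and every proper subnormal subgroup of $K$ lies in $M(K)$. The following facts are essentially due to Wielandt; we include the short proof.

**Lemma 13** *Let $G$ be a finite group.*

1. *If $K$ is an atom and $B$ is subnormal, then $K\le B$ or $B$ normalizes $K$.*
2. *Let $\psi$ be a homomorphism defined on $H\le G$. The atoms of $G$ that lie in $H$ but not in $\ker\psi$ are mapped to pairwise distinct atoms of $\psi(H)$, and their degrees are preserved.*
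3. *For $m\ge10$, the atoms of degree $m$ correspond bijectively to the factors $\mathcal A_m$ of a composition series. In particular, $w(\mathcal K(G))\le\log|G|$.*

*Proof* We first derive Part 2 from Part 1. If $K\not\le\ker\psi$, then $K\cap\ker\psi\le M(K)$. So $\psi(K)$ is an atom of the same degree, and $\psi(M(K))\ne\psi(K)$. Suppose that $\psi(K)=\psi(K')$ for distinct atoms. Neither contains the other, since $K'<K$ would imply $K'\le M(K)$. By Part 1, $[K,K']\le K\cap K'\le M(K)$. But $\psi([K,K'])=\psi(K)$, because $\psi(K)$ is perfect. This is a contradiction.

We prove Part 1 by induction on $|G|$. We may assume $G=\langle K,B\rangle$ and $K,B\ne G$. Let $M$ be a maximal normal subgroup containing $B$. All conjugates of $K$ map onto $G/M$. They lie in a proper normal subgroup of $G$, for which Part 2 holds by induction. So they coincide.

For Part 3, consider a composition series $G=G_0\triangleright G_1\triangleright\cdots$. Assign to an atom $K$ the last $i$ with $K\le G_i$. Then $K$ maps onto $G_i/G_{i+1}$, and the assignment is injective by Part 2. Conversely, if $G_i/G_{i+1}\cong\mathcal A_m$, then a minimal subnormal subgroup of $G_i$ not contained in $G_{i+1}$ is an atom. □

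A simple group $T$ of Lie type satisfies $|T|\le s(T)^3$, as the order formulas show, see [15, Sect. 5.1]. By the classification of finite simple groups and Lemmas 11 and 13, we obtain
$$\log|G|\le w(\mathcal K(G))+\mathcal O(\lambda(G))\qquad\text{for all }G\le\mathcal S_n.\tag{6}$$

Our next aim is to show that, after discarding a set of small weight, any two atoms are nested or commute. We need one fact on linear groups, which is proved in Appendix A. An irreducible linear group is *primitive* if it does not permute the summands of any non-trivial direct sum decomposition.

**Lemma 14** *Let $p$ be a prime, and let $H\le\mathrm{GL}_e(p)$ be irreducible and primitive. At most one atom $K$ of $H$ is quasisimple with $m(K)-2>\sqrt e$, and such an atom satisfies $m(K)\le e+2$. The other atoms have total weight $\mathcal O(e)$.*

**Proposition 15** *Every finite group $G$ has a conjugation invariant set $\mathcal D\subseteq\mathcal K(G)$ of weight $\mathcal O(a(G))$ such that any two atoms outside $\mathcal D$ are nested or commute elementwise.*

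*Proof* Fix a chief series of $G$. Let $V$ be one of its factors, a direct product of $d$ simple groups, on which $G$ acts by conjugation. We discard atoms of total weight $\mathcal O(d)$ for $V$. This suffices for the weight bound, because the numbers $d$ add up to the composition length of $G$, which is at most $a(G)$.

*A tree for $V$.* We construct a $G$-invariant rooted tree of subgroups of $V$ with root $V$, such that $G$ is transitive on each level. Each inner node $B$ is the direct product of its at least two children, and its stabilizer $G_B$ permutes them primitively. The *size* of a node is its number of simple factors.

If $V$ is non-abelian, we use a maximal chain of block systems for the action on the simple factors. The leaves are these factors. If $V$ is abelian, it is an irreducible module over a prime field. As long as the $G_B$-module $B$ is imprimitive, we split it into the smallest possible number $k\ge2$ of summands permuted by $G_B$, and transport this splitting to the whole level. The stabilizer of a summand acts irreducibly on it. So the leaves are primitive irreducible modules.

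An atom $K$ is *attached* to an inner node $B$ if $K\le G_B$ and $K$ permutes the children of $B$ non-trivially. It is attached to a leaf $B$ if $K\le G_B$ and $K$ does not centralize $B$. By Lemma 13, the atoms attached to a node yield distinct atoms of the group induced on the children or on the leaf, respectively.

Consider a non-abelian leaf $B$. Outer automorphism groups of simple groups are solvable, so the group induced on $B$ has only one non-abelian composition factor, namely $B$. Hence at most one atom is attached to $B$. If there is one, it is the atom that Lemma 13 associates with the composition factor $B$. It lies in the preimage of $B$ and is attached to no other node.

*Discarding atoms.* Call an inner node *wide* if it has $k$ children of size $e<(\log k)^2$ and the group induced on them contains $\mathcal A_k$. We apply three rules.

First, discard all atoms attached to inner nodes that are not wide. By Praeger and Saxl [20], a primitive group of degree $k$ that does not contain $\mathcal A_k$ has order at most $4^k$. So a non-wide node with $k$ children of size $e$ contributes weight at most $2k\sqrt e$, and its level contributes at most $2d/\sqrt e$. Sizes at least double from level to level, so the total is $\mathcal O(d)$.

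Second, at each abelian leaf, discard all attached atoms except the one whose image is the exceptional atom of Lemma 14, if it exists. The total weight is $\mathcal O(d)$.

Now at most one remaining atom is attached to each node. Unless the node is a non-abelian leaf, the degree of this atom exceeds the size of the node by at most 2.

Third, for each wide node with $k$ children of size $e$, discard the remaining atoms that are attached somewhere in the subtree of *every* child. Such atoms are not attached to non-abelian leaves. The subtree of one child has fewer than $2e$ nodes, so the discarded weight is at most $2e(e+2)^2=\mathcal O((\log k)^6)=\mathcal O(k)$. The tree has fewer than $2d$ nodes, so the total is again $\mathcal O(d)$.

Let $\mathcal D$ be the set of atoms discarded for some $V$. All three rules are conjugation invariant.

*The remaining atoms.* Let $K,K'\notin\mathcal D$ be non-nested. By Lemma 13, they normalize each other. Suppose that $K$ is attached to $B$ and $K'$ to a node $B'$ in the subtree of $B$. Then $B'\ne B$, so $B$ is wide and $K$ permutes its children transitively. Since $K$ normalizes $K'$, the third rule discards $K'$, a contradiction. By symmetry, no path from the root to a leaf has both $K$ and $K'$ attached to it.

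An atom that is not attached to the path of a leaf centralizes this leaf. Let $V_K$ be the product of the leaves to whose path $K$ is attached. Then $V_K$ is invariant under $KK'$, the group $K'$ centralizes $V_K$, and $K$ centralizes $V/V_K$. Refining the chief series accordingly, we obtain a $KK'$-invariant series $G=M_0\trianglerighteq M_1\trianglerighteq\dots\trianglerighteq M_t=1$ in which every factor is centralized by $K$ or by $K'$.

Assume that $[K,K']\le M_i$ and that, say, $K$ centralizes $M_i/M_{i+1}$. Then $[K,K',K]$ and $[K',K,K]$ lie in the normal subgroup $M_{i+1}\cap KK'$ of $KK'$. By the three subgroups lemma, so does $[K,K,K']$. This group equals $[K,K']$, since $K$ is perfect. By induction, $[K,K']=1$. □

Commuting subgroups are useful because all points in an orbit of one of them have the same stabilizer in the other. Such an orbit can therefore be fixed pointwise at the price of a single point.

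**Lemma 16** *Let $U_1,\dots,U_t$ be pairwise commuting atoms of $G\le\mathcal S_n$. There are subgroups $U_i^*\le U_i$ with pairwise disjoint supports such that the atoms $K$ of $G$ with $K\le U_i$ and $K\not\le U_i^*$ for some $i$ have total weight at most $12\,\lambda(G)$.*

*Proof* For $I\subseteq[t]$, let $U_I:=\prod_{i\in I}U_i$. This is a normal subgroup of $U_{[t]}$. So within an orbit $\Delta$ of $U_{[t]}$, all its orbits have the same size $o_\Delta(I)$, and $o_\Delta(I\cup J)\le o_\Delta(I)\,o_\Delta(J)$. Assign $\Delta$ to an index $i$ that maximizes $o_\Delta(\{i\})$. Let $U_i^*$ be the pointwise stabilizer in $U_i$ of all orbits not assigned to $i$. These groups have disjoint supports.

Choose $I\subseteq[t]$ uniformly at random. Let $Y$ be the union of the orbits $\Delta$ with $o_\Delta([t]\setminus I)\ge|\Delta|^{1/4}$. Consider an atom $K\le U_i$ with $K\not\le U_i^*$. It acts non-trivially on an orbit $\Delta$ not assigned to $i$, and
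$$|\Delta|\le o_\Delta(\{i\})\,o_\Delta([t]\setminus\{i\})\le o_\Delta([t]\setminus\{i\})^2.$$
Conditional on $i\in I$, the numbers $o_\Delta(I\setminus\{i\})$ and $o_\Delta([t]\setminus I)$ are identically distributed, and their product is at least $|\Delta|^{1/2}$. Hence, with probability at least $\frac14$, the atom $K$ lies in $U_I$ and acts non-trivially on $Y$. By Lemma 13, there is a choice of $I$ for which $\log|(U_I)^Y|$ is at least a quarter of the total weight in question.

Starting with $H:=U_I$, repeat the following step as long as $H$ moves a point $y\in Y$. Let $\Delta$ contain $y$, and let $W$ be the orbit of $y$ under $U_{[t]\setminus I}$. All points of $W$ have the stabilizer $H_y$ in $H$. Since $|W|\ge|\Delta|^{1/4}\ge\frac13\log|\Delta|$, we get
$$\ell\ge\beta_H(W)=\min\{|W|,\log[H:H_y]\}\ge\tfrac13\log[H:H_y].$$
Append $(H,W)$ to the ladder and replace $H$ by $H_y$. The resulting ladder has value at least $\frac13\log|(U_I)^Y|$. □

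### 3.3 Thin groups

We call $G\le\mathcal S_n$ *thin* if every subgroup $H$ satisfies $\log|H|\le2|\operatorname{supp}(H)|$. Subgroups of thin groups are thin. Applying the definition to the groups $G_{(F)}$ gives $\beta(G)\ge\frac12\log|G|$. So by (3),
$$\lambda(G)\ge\tfrac12\min\{\ell,\log|G|\}\qquad\text{if }G\text{ is thin.}\tag{7}$$
We now remove the cap $\ell$ from this bound. The first step is a reduction to individual atoms.

**Lemma 17** *Let $G$ be thin, let $\mathcal K\subseteq\mathcal K(G)$ be conjugation invariant, and let $\kappa\ge1$. If $w(K)\le\kappa\lambda(K)$ for all $K\in\mathcal K$, then $w(\mathcal K)=\mathcal O(\kappa\lambda(G))$.*

*Proof* By Proposition 15 and Lemma 11, we may assume that any two members of $\mathcal K$ are nested or commute. Commuting atoms have an abelian intersection, which contains no atom. Hence $\mathcal K$ is a forest under inclusion. Call $K\in\mathcal K$ *light* if the members of $\mathcal K$ contained in $K$, including $K$, have total weight at most $\ell$. Otherwise, call it *heavy*.

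Apply Lemma 16 to the maximal light atoms $U_i$. The members of $\mathcal K$ inside $U_i^*$ have weight at most $\min\{\ell,\log|U_i^*|\}\le2\lambda(U_i^*)$, by Lemma 13 and (7). With (5), the light atoms have total weight at most $14\lambda(G)$.

Next, apply Lemma 16 to the minimal heavy atoms $U_1,\dots,U_t$. Those with $U_i^*\ne U_i$ have total weight at most $12\lambda(G)$. The others have disjoint supports, so their total weight is at most $\kappa\lambda(G)$. No atom lies in two of the $U_i$, and all members of $\mathcal K$ properly contained in them are light. Therefore
$$t\ell\le(26+\kappa)\lambda(G).$$

Every other heavy atom $K$ has a heavy child $K'$ in the forest. We claim that $K$ does not normalize $K'$. Otherwise, the perfect group $K$ would induce exactly the inner automorphisms on $K'/M(K')$. The kernel of this action would be $M(K)$. But $M(K)$ contains $K'$, which acts non-trivially.

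So $K$ induces a group of order at least $m(K)!/2$ on the $K$-conjugates of $K'$. It thus has at least $m(K)$ heavy children. The forest of heavy atoms has $t$ leaves, so the degrees $m(K)$ of its inner nodes sum to at most $2t$. As $m(K)\le n$, we have $w(K)\le m(K)\ell$, and these atoms have total weight at most $2t\ell$. □

For atoms of large degree, we use two known results.

- *Jordan–Liebeck theorem* [8, Thm. 5.2A]. Let $m\ge10$ and $1\le u\le m/4$. For every subgroup of $\mathcal A_m$ of index less than $\binom mu$, there is a set $T\subseteq[m]$ with $|T|<u$ such that the subgroup preserves $T$ and contains the alternating group on $[m]\setminus T$.
- *Unaffected stabilizer theorem* (Babai [3, Thm. 1.3.1]). Let $H\le\mathcal S_n$, and let $\varphi\colon H\to\mathcal A_k$ be an epimorphism with $k>\max\{8,2+\log n\}$. Let $U$ be the set of all $v\in[n]$ with $\varphi(H_v)=\mathcal A_k$. Then $\varphi(H_{(U)})=\mathcal A_k$.

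**Lemma 18** *Every atom $K$ of a thin group satisfies $w(K)=\mathcal O(\lambda(K))$.*

*Proof* Let $m:=m(K)$, and let $\varphi\colon K\to\mathcal A_m$ be an epimorphism. Since $\lambda(K)\ge1$, we may assume that $m$ exceeds a large absolute constant.

Suppose first that $m\le16\ell$. Put $s:=\lfloor\sqrt m\rfloor$, so that $s\ge10$ and $\log(s!/2)\le m/16\le\ell$. Let $G\le K$ be the preimage of a direct product of $\lfloor m/s\rfloor$ copies of $\mathcal A_s$. By Lemma 13, the atoms of $G$ of degree $s$ have total weight $\Omega(m\log m)$. By (7), they satisfy the hypothesis of Lemma 17 with $\kappa=2$. The assertion follows.

Now let $m>16\ell$. For $v\in[n]$, the index of $\varphi(K_v)$ is at most $n<\binom m{\lfloor m/8\rfloor}$. The Jordan–Liebeck theorem gives a set $T(v)$ of size less than $m/8$. Its complement is the largest orbit of $\varphi(K_v)$, so $T(g(v))=\varphi(g)(T(v))$ for all $g\in K$. For $j\in[m]$, put
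$$W_j:=\{v\in[n]: j\in T(v)\subseteq[j]\}.$$

For $j\le m/2$, let $A_j$ be the alternating group on $\{j,\dots,m\}$. Let $H_j$ be the pointwise stabilizer in $\varphi^{-1}(A_j)$ of all $v$ with $T(v)\subseteq[j-1]$. Each such $v$ satisfies $\varphi(K_v)\ge A_j$. Hence $\varphi(H_j)=A_j$ by the unaffected stabilizer theorem. The group $H_j$ fixes $W_1,\dots,W_{j-1}$ pointwise, and each point of $W_j$ has an $H_j$-orbit of size at least $m/2$. Thus
$$\beta_{H_j}(W_j)\ge\min\{|W_j|,\log(m/2)\}.$$

It remains to show that $|W_j|=\Omega(\log m)$ for $m/4\le j\le m/2$, since these pairs $(H_j,W_j)$ then form a ladder of value $\Omega(m\log m)$. If some $T(v)$ has size $s\ge2$, then every $s$-subset of $[m]$ occurs, and $|W_j|\ge\binom{j-1}{s-1}\ge j-1$. Otherwise, $W_1,\dots,W_m$ have equal size and their union contains $\operatorname{supp}(H_1)$. Thinness then gives $2m|W_j|\ge\log|H_1|\ge\log(m!/2)$. □

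Lemmas 17 and 18 together with (6) imply the following.

**Corollary 19** *There is a constant $c_0\in(0,1]$ such that $\lambda(G)\ge c_0\log|G|$ for every thin group $G\le\mathcal S_n$.*

### 3.4 Arbitrary groups

Submodularity allows us to pass from thin groups to all groups.

*Proof of Theorem 9* We use induction on $|G|$, with $c_0$ from Corollary 19. Let $G$ be non-trivial, $Z:=\operatorname{supp}(G)$, and $h:=h_G$.

Suppose first that $h(U)<2|U|$ for some $U\subseteq Z$. By submodularity, the function $h(U)-2|U|$ has a unique largest minimizer $U\subseteq Z$. This set is non-empty and $G$-invariant. A subgroup of $G^U$ with support $Y$ has order at most $2^{h(U)-h(U\setminus Y)}\le2^{2|Y|}$. So $G^U$ is thin, and (4) gives
$$\lambda(G)\ge c_0\big(h(U)+\beta(G_{(U)})\big)\ge c_0\,\beta(G).$$
The last step holds because $h(U\cup F)=h(U)+h_{G_{(U)}}(F)$ for all $F$.

Otherwise, $h(U)\ge2|U|$ for all $U\subseteq Z$. Let $W$ minimize $h(W)-|W|$ among the non-empty subsets of $Z$. Comparison with a singleton gives $|W|\le h(W)-|W|\le\ell$. Moreover, $\beta_G(W)=|W|$. For $F\subseteq Z\setminus W$, the choice of $W$ implies
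$$h_{G_{(W)}}(F)=h(W\cup F)-h(W)\ge|F|.$$
Hence $\beta(G_{(W)})\ge|Z|-|W|$. By (3) and induction, $\lambda(G)\ge c_0|Z|\ge c_0\,\beta(G)$. □

*Proof of Theorem 2* Assume that $\Gamma$ is non-trivial. By Theorem 9, it has a ladder of value $\Omega(\beta(\Gamma))$. Appendix B shows that such a ladder can be found in polynomial time with probability at least $\frac34$. Apply the construction of Sect. 2.2 with $b:=\max\{1,\varepsilon\ell/5\}\le\ell$.

The sum $v:=\sum_jb_j$ is at least 1, and at least $b/\ell$ times the value of the ladder. So $v=\Omega(\varepsilon\log r(\Gamma))$ by Proposition 5. By Proposition 8 and Markov's inequality, the fraction of vectors satisfying all conditions (2) is at most $2^{-v/40}$ with probability at least $1-2^{-1/40}$. Imposing the conditions of a constant number of independent samples raises this probability to $\frac34$. Let $\Pi$ consist of all sampled permutations.

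Each condition (2) involves at most $4b+4$ variables. For every assignment $z$ of these variables that violates it, we add the inequality
$$\sum_{i:\,z_i=1}x_i-\sum_{i:\,z_i=0}x_i\le|\{i:z_i=1\}|-1.$$
These inequalities are valid for the corresponding symresack. On binary vectors, they are together equivalent to (2). A ladder has at most $n$ steps, so the numbers of permutations and inequalities are $\mathcal O(n2^{5b})=\mathcal O(n^{1+\varepsilon})$. □

## 4 Limits of symresack systems

In this section, we show that the exponent in Theorem 2 cannot be made close to 1, and that the theorem fails for a prescribed variable order.

### 4.1 Abelian groups

Let $\theta:=\log(4/3)$. The groups in the second part below have orbits of size two, like those of Luks and Roy [17].

**Theorem 20**

1. *For every abelian $\Gamma\le\mathcal S_n$, there are a variable order and $\Pi\subseteq\Gamma$ with $|\Pi|\le n-1$ and $r(\Pi)\ge|\Gamma|^\theta\ge r(\Gamma)^\theta$.*
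2. *For every $\eta\in(0,1]$, there is $\delta>0$ such that the following holds for all sufficiently large $n$ divisible by 8. There is an abelian $\Gamma\le\mathcal S_n$ with $r(\Gamma)\ge2^{n/8-1}$ such that $r(\Pi)\le r(\Gamma)^{\theta+\eta}$ for every variable order and every $\Pi\subseteq\Gamma$ with $|\Pi|\le2^{\delta n}$.*

*Proof* For Part 1, list an orbit $\Delta$ of size $d\ge2$ first. The group $\Gamma^\Delta$ is regular. Add to $\Pi$ one preimage of each of its $d-1$ non-identity elements. Then $x_\Delta$ has to be maximal in its $\Gamma^\Delta$-orbit. By Burnside's lemma, the fraction of such subvectors is at most
$$\tfrac1d+\big(1-\tfrac1d\big)2^{-d/2}\le d^{-\theta}.$$
This inequality is checked directly for $d=2,3$. For $d\ge4$, the left-hand side is at most $2/d\le d^{-1/2}$. Now continue with $\Gamma_{(\Delta)}$, which has index $d$. The resulting necessary conditions concern disjoint sets of variables, so their fractions multiply.

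For Part 2, let $n=8k$, $k':=\lceil(1+\eta)k\rceil$, and $t:=\lceil10/\eta\rceil$. Choose $\alpha\in(0,\frac12)$ with $(1+\eta)(1-\mathrm H_2(\alpha))\ge1+\eta/2$, where $\mathrm H_2$ is the binary entropy function. Write $|z|$ for the number of ones of a binary word $z$.

*Claim* For large $k$, there is a linear code $C\subseteq\mathbb F_2^{4k}$ of dimension $k$ with the following two properties. First, $\sum_{z\in C\setminus\{0\}}2^{-|z|}<1$. Second, for every set $I$ of $k'$ coordinates, the words with at most $\alpha k'$ ones in $I$ span a subspace $C_I$ of dimension less than $t$.

*Proof (of claim)* Let $C$ be the image of a uniformly random linear map $A\colon\mathbb F_2^k\to\mathbb F_2^{4k}$. The expectation of $\sum_{u\ne0}2^{-|Au|}$ is at most $2^k(3/4)^{4k}$, which tends to 0. If this sum is less than 1, then $A$ is injective and the first property holds. Linearly independent vectors have independent uniform images. So the second property fails with probability at most $2^{4k}\,2^{tk}\,2^{-tk'(1-\mathrm H_2(\alpha))}\le2^{-k}$. □

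Split the variables into $4k$ pairs, and let $z\in C$ swap the two variables of each pair in its support. This defines $\Gamma\cong C$. By Burnside's lemma, $1/r(\Gamma)=2^{-k}\sum_{z\in C}2^{-|z|}\le2^{1-k}$.

Consider any variable order. Write each pair with its earlier variable first, and sort the pairs by their earlier variables. Then $x\succeq z(x)$ holds if and only if the first non-constant pair of $x$ in the support of $z$, if there is one, equals $(1,0)$. Let $I$ consist of the first $k'$ pairs.

Put $\delta:=\alpha/16$, and let $|\Pi|\le2^{\delta n}=2^{\alpha k/2}$. Call a pattern in $\{(0,0),(1,1),(1,0)\}^I$ *good* if the support of every $z\in\Pi\setminus C_I$ contains one of its $(1,0)$-pairs. A random pattern fails to be good with probability at most $2^{\alpha k/2}(2/3)^{\alpha k}$, which is at most $\frac12$ for large $k$.

Fix a good pattern, and let $C'$ be the subgroup of words in $C_I$ that vanish on all its $(1,0)$-pairs. Every extension of the pattern to a binary vector satisfies the constraints of $\Pi\setminus C'$. The group $C'$ permutes these extensions, so a fraction of at least $2^{-t}$ of them lies in $X(C')$. Consequently,
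$$|X(\Pi)|\ge2^{-t-1}\,3^{k'}\,4^{4k-k'}.$$
Thus $\log r(\Pi)\le\theta k'+t+1\le(\theta+\eta)(k-1)$ for large $k$. □

For abelian groups, increasing the number of symresacks from $n-1$ to $2^{o(n)}$ therefore does not improve the worst-case exponent at all.

### 4.2 Prescribed variable orders

**Proposition 21** *For every $\Gamma\le\mathcal S_n$ and every variable order, there is $\Pi\subseteq\Gamma$ with $|\Pi|=\mathcal O(n)$ and $r(\Pi)\ge r(\Gamma)^{1/(20\log n)}$. Conversely, for infinitely many $n$, there are a non-trivial abelian $\Gamma\le\mathcal S_n$ and a variable order such that $r(\Pi)\le r(\Gamma)^{9/\log n}$ for all $\Pi\subseteq\Gamma$ with $|\Pi|\le2^{\sqrt n/2}$.*

*Proof* Number the variables according to the given order. The pairs $(\Gamma_{([i-1])},\{i\})$ for which $\Gamma_{([i-1])}$ moves $i$ form a ladder with at least $\log|\Gamma|/\log n$ steps. Apply Proposition 8 with $b=1$. In the step for $i$, the sampled permutations fix $[i-1]$ pointwise. So their symresacks imply (2) for the given order as well, which proves the first statement.

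For the converse, let $p$ be a large prime, $n=p^2$, and $k:=\lceil p/4\rceil$. Let $\Gamma$ consist of the maps $(u,v)\mapsto(u,v+f(u))$ on $\mathbb F_p^2$, where $f$ is a polynomial of degree less than $k$. A non-zero $f$ has fewer than $p/4$ roots. So a non-identity element fixes a fraction of at most $2^{-3p(p-1)/4}$ of all binary vectors. Burnside's lemma gives $r(\Gamma)\ge p^k/2$, and hence $\log r(\Gamma)\ge\frac p8\log n-1$.

List the $p$ variables $(u,0)$ first. Set them to 1, and choose all other entries at random. A non-identity $\gamma$ moves at least $3p/4$ distinct random entries into these positions. Thus $x\succ\gamma(x)$ with probability at least $1-2^{-3p/4}$. If $|\Pi|\le2^{p/2}$, at least half of these vectors lie in $X(\Pi)$, so $\log r(\Pi)\le p+1$. □

*Remark 22* The conditions used in the first part are Schreier–Sims cuts, i.e., inequalities $x_i\ge x_j$ with $j$ in the $\Gamma_{([i-1])}$-orbit of $i$. For the group in the second part and any order, exactly $k$ indices $i$ have a non-trivial such orbit. Setting these variables to 1 satisfies all cuts. So the cuts reduce the cube by a factor of at most $2^k=r(\Gamma)^{\mathcal O(1/\log n)}$, whatever the order. A constant exponent thus needs both a suitable order and comparisons that go beyond the first moved variable.

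## 5 Conclusions

We have shown that, after reordering the variables, every permutation group admits an almost linear number of sparse ternary inequalities that achieve a constant power of the reduction provided by its symretope. In this approximate sense, the approach via symresacks does not need a bound on the group order. The loss in the exponent is unavoidable for subexponentially many symresacks, and so is the reordering for polynomially many.

The constant $c$ obtained from our proof is small, and we have not tested the construction computationally. The best exponent for polynomially many symresacks and arbitrary groups lies between a positive constant and $\log(4/3)$. It remains open whether abelian groups are the worst case. It is also open whether polynomially many inequalities that are valid for $\mathrm S(\Gamma)$, but not for individual symresacks, can always achieve a larger exponent.

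## Appendix

### A Proof of Lemma 14

We use standard facts on the generalized Fitting subgroup $F^*:=F^*(H)$, see [2]. It is the central product of the components of $H$, i.e., its quasisimple subnormal subgroups, and of the largest normal $q$-subgroups $O_q$ for primes $q\ne p$. Moreover, $F^*$ contains its centralizer in $H$.

By Clifford's theorem and primitivity, every normal subgroup of $H$ acts homogeneously. Hence abelian normal subgroups are cyclic, and $F^*$ has a faithful irreducible representation of degree at most $e$ over $\overline{\mathbb F}_p$. This representation is a tensor product of faithful irreducible representations of the components and the groups $O_q$. So the product of their degrees is at most $e$.

In particular, there are at most $\log e$ components. A component with central quotient $\mathcal A_m$, $m\ge10$, needs degree at least $m-2$, see [15, Prop. 5.3.7]. Thus $m\le e+2$, and at most one such component has $m-2>\sqrt e$. The other quasisimple atoms have total weight $\mathcal O(\sqrt e\,(\log e)^2)=\mathcal O(e)$.

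Consider a non-abelian $O_q$. All its characteristic abelian subgroups are cyclic. By a theorem of P. Hall [2, (23.9)], it is a central product of two groups. One is extraspecial of order $q^{1+2f_q}$, or trivial with $f_q=0$. The other is cyclic, dihedral, semidihedral, or generalized quaternion. So $O_q$ is generated by $2f_q+2$ elements, and its representation has degree at least $q^{\max\{f_q,1\}}$. Therefore $\sum_q\max\{f_q,1\}\log q\le\log e$, where the sum is over the non-abelian $O_q$.

Let $H_0$ be the kernel of the action of $H$ on the set of components and on the Frattini quotients of the non-abelian $O_q$. Then
$$\log[H:H_0]\le\log(\lfloor\log e\rfloor!)+\sum_q(2f_q+2)^2\log q=\mathcal O((\log e)^2).$$
On each $O_q$, the group $H_0$ induces a $q$-group or an abelian group. On each component, it induces a solvable group of outer automorphisms. Since the centralizer of $F^*$ is abelian, the non-abelian composition factors of $H_0$ are exactly those of the components. By Lemma 13, the atoms of $H$ that are not components have total weight at most $\log[H:H_0]=\mathcal O(e)$. □

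### B Computing a ladder

For permutation groups given by generators, the following can be computed in polynomial time, see Kantor [13] and Kantor and Luks [14]:

- orders, orbits, blocks, pointwise stabilizers, kernels, and preimages;
- commutator subgroups, composition and chief series, and centralizers of chief factors;
- the natural action of an alternating composition factor;
- Sylow subgroups of normal subgroups and their normalizers, also in quotient groups.

The functions $h_H(F)-j|F|$, $j\in\{1,2,10\}$, are submodular. Their values are logarithms of rational numbers of polynomial encoding length, so distinct values differ by at least $2^{-\mathrm{poly}(n)}$. Hence the ellipsoid method [9] minimizes them exactly in polynomial time, also over the sets containing a given point. This yields the values $\beta_H(W)$, the sets of Lemma 6, and the minimizers in the proofs of Lemma 10 and Theorem 9.

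Four steps of Sect. 3 need further comment.

*Solvable subgroups.* In Lemma 11, start with $S=N_H(P)$. Replace $S$ by $N_S(Q)P$ as long as this is a proper subgroup for some Sylow subgroup $Q$ of $S\cap M$. It suffices to test one $Q$ per prime.

*Atoms.* For an alternating factor $G_i/G_{i+1}$, start with $G_i$ and pass repeatedly to a proper normal subgroup not contained in $G_{i+1}$. If the current group is not perfect, take its commutator subgroup. If it is perfect, all its maximal normal subgroups are centralizers of factors of any chief series, so these can be tested.

*The set $\mathcal D$.* The trees of Proposition 15 need not be computed. Form a graph on the conjugacy classes of atoms, each weighted by its total weight. Join two classes, possibly by a loop, if they contain atoms that are neither nested nor commuting. Every vertex cover is a valid choice of $\mathcal D$. By Proposition 15, a 2-approximate minimum weight vertex cover has weight $\mathcal O(a(G))$.

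*The set $I$.* In Lemma 16, a random $I$ captures at least a quarter of the relevant weight in expectation. Hence it captures at least an eighth with probability at least $\frac17$. The lemma is used polynomially often. Taking the best of $\mathcal O(\log n)$ trials each time, all uses succeed with probability at least $\frac34$.

All other steps are explicit. Whenever a proof bounds a quantity by several multiples of $\lambda(G)$, we construct each of the corresponding ladders and keep the one of largest value. The result is a ladder of value $\Omega(\beta(\Gamma))$.
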